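\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand\wt{{\rm wt}}
\newcommand\Ex{\mathbb E}
\newcommand\Z{\mathbb Z}
\newcommand\CE{\mathcal E}
\newcommand\eps{\varepsilon}

\title{Late Overshoot in Row Equalization on Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C42, 05C65; Secondary 05C85, 90C25}

\begin{document}

\begin{abstract}
Billig's row equalization algorithm computes the densities in the spectral decomposition of a hypergraph as limits of the column sums of a support matrix. We ask whether it finds all of these densities equally fast, and show that it does not. With rows chosen at random, the largest and the smallest density are found to relative accuracy $\eps$ in $O(\eps^{-2}\log(n/\eps))$ sweeps, whatever the degrees and the sizes of hyperedges. The same bound holds for splitting the hypergraph at any gap of relative width $\eps$ between densities. Interior densities may require $n^{c/\log\log n}$ sweeps even for accuracy within a factor of $4$. Moreover, all column sums may stay nearly exact for that many sweeps, after which one of them quadruples within a single sweep.
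\end{abstract}

\maketitle

\section{Introduction}

A hypergraph usually contains clusters of many different densities. They are recorded by its spectral decomposition \cite{B}, which is obtained by splitting off the maximal densest subgraph and repeating this in the quotient. The resulting factors have densities $\alpha_1>\ldots>\alpha_k$. We write $s_j^*$ for the density of the factor containing vertex $v_j$.

Billig \cite{B} proposed a simple way to compute these numbers. Let $H$ have $n$ vertices and $m$ hyperedges. A support matrix $A$ spreads a unit of mass from each hyperedge over its vertices, and the column sum $s_j$ is the total mass on $v_j$. To \emph{equalize} a row is to lift the mass of one hyperedge and pour it back so that it fills the lowest of its vertices to a common level. When this is done repeatedly, each $s_j$ tends to $s_j^*$. We choose the rows uniformly at random and measure time in \emph{sweeps}, a sweep consisting of $m$ equalizations on average.

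The stopping rule in \cite{B} watches the largest column sum $s_{\max}$, while the same matrix is meant to deliver the whole decomposition. This suggests the following

\medskip
\noindent
{\bf Uniform Convergence Problem:}
Do all column sums approach their limits about as fast as $s_{\max}$ approaches $\alpha_1$? Once they have all been accurate for a long time, do they remain accurate?
\medskip

The vector $s^*$ is a lexicographically optimal base in the sense of Fujishige \cite{F}, and its entries are also known as local densities \cite{DCS}. Its computation by local adjustments goes back to Hajek's work on load balancing \cite{H}. For graphs, row equalization was also studied by Zhu, Liu, Feng and Cheng \cite{Z}, who prove convergence without a rate. Billig leaves the rate open, and conjectures that it is logarithmic for generic hypergraphs.

The rates that we know of for coordinate descent on this problem come from the decrease of a convex objective and carry polynomial factors. Building on \cite{EN}, Nguyen and Ene \cite{NE} approximate the decomposition of a graph in $O(n\log(n/\eps))$ sweeps of accelerated random coordinate descent. For other first order methods see \cite{CX}, and also \cite{CM}, where the relative error in each coordinate is bounded after polynomially many iterations. On the other hand, Christiansen, van der Hoog and Rotenberg \cite{CHR} showed that in a graph $s_j^*$ is determined up to a factor $1+\eps$ by the ball of radius $O(\eps^{-2}\log^2 n)$ around $v_j$. One may therefore hope that polylogarithmically many sweeps suffice for all columns.

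We prove that this is so at the ends of the spectrum, and at every gap in it.

\begin{theorem}
\label{introgap}
Let $0<\eps\leq\frac12$ and $\theta>0$, and suppose that no density $\alpha_r$ lies strictly between $(1-\eps)\theta$ and $(1+\eps)\theta$. Start from any support matrix. With probability at least $1-1/n$, after $O(\eps^{-2}\log(n/\eps))$ sweeps every $s_j$ is on the same side of $\theta$ as $s_j^*$, and stays there forever.
\end{theorem}

In particular, after this many sweeps $s_{\max}<\alpha_1/(1-\eps)$. Other algorithms approximate the maximum density of a graph at least as fast \cite{GT,NE}. The point of Theorem \ref{introgap} is that plain row equalization, which has no parameters, achieves this rate on all hypergraphs and at all gaps. We also show that its weighted version is sharp.

Our main result is that in the interior of the spectrum both parts of the Uniform Convergence Problem have a negative answer.

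\begin{theorem}[Main Theorem]
\label{main}
There is a constant $c>0$ with the following property. For every sufficiently large $n$ there is a number $T\geq n^{c/\log\log n}$ such that each of the following occurs with probability $1-o(1)$, for a suitable unweighted hypergraph with at most $n$ vertices and at most $n$ hyperedges and a suitable initial support matrix.

\noindent
(a) Throughout the first $T$ sweeps $|s_j/s_j^*-1|\leq 1/T$ for all $j$, but one sweep later $s_j\geq 4s_j^*$ for some $j$.

\noindent
(b) Initially $|s_j/s_j^*-1|\leq 1/T$ for all $j$, but at every time $t\in[1,T]$ there is a column with $s_j\geq 4s_j^*$.
\end{theorem}

No separable convex function $\sum_j\phi(s_j)$ ever increases under row equalization, so the objectives used in the usual analyses give no warning of this overshoot. We are not aware of an earlier lower bound of this kind.

The proof builds an amplifier. A light vertex can borrow mass from one neighbour, park its own mass on a second neighbour, and get that mass back after the second neighbour has risen. In this way two rises of a given size, at slightly different levels, produce a rise which is $6/5$ times larger. We cascade this effect, much as in the voltage multipliers of electrical engineering, and trigger the cascade by very slow drifts.

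Theorem \ref{introgap} implies that $O(k^2\eps^{-2}\log(n/\eps))$ sweeps suffice for all columns (Corollary \ref{all}). Thus for a fixed accuracy and $m\leq n$, the worst case lies between $n^{c/\log\log n}$ and $O(n^2\log n)$ sweeps. Our examples are purely asymptotic and far from generic, and their initial matrices are part of the construction. They do not contradict Billig's conjecture.

\begin{question}
Can $T$ in Theorem \ref{main} be a fixed power of $n$? Can the initial matrix be the one suggested in \cite[Section 7]{B}?
\end{question}

In the body of the paper vertices and hyperedges carry weights. Section \ref{defs} contains the definitions and reduces the Main Theorem to a statement about weighted graphs, which is proved in Section \ref{mproof}. Section \ref{gaps} treats gaps in the spectrum, and Section \ref{sharp} shows that the rate obtained there cannot be improved. In Section \ref{order} we explain why the rows are taken at random: in a fixed order even $s_{\max}$ may converge slowly.

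\section{Weighted hypergraphs and row equalization}
\label{defs}

We follow the conventions of \cite{B}. A hypergraph $H=(V,E)$ has vertices $v_j$ of weights $w_j>0$ and non-empty hyperedges $e_i$ of weights $u_i>0$, and every vertex lies in a hyperedge. Different hyperedges may have the same vertices. A hyperedge with one vertex is called a loop.

A \emph{support matrix} is a non-negative $m\times n$ matrix $A$ such that $a_{ij}=0$ for $v_j\notin e_i$ and $\sum_j w_ja_{ij}=u_i$. We call $w_ja_{ij}$ the \emph{mass} of $e_i$ on $v_j$, and set $s_j=s_j(A)=\sum_i a_{ij}$. Note that $\sum_j w_js_j=\wt(E)$ does not depend on $A$.

Let $(V_{\alpha_r},E_{\alpha_r})$, $r=1,\ldots,k$, be the spectral decomposition, so that $s_j^*=\alpha_r$ for $v_j\in V_{\alpha_r}$. Hyperedges of $E_{\alpha_r}$ are contained in $V_{\alpha_1}\cup\ldots\cup V_{\alpha_r}$. By \cite[Theorem 4.5]{B} there is a support matrix $A^*$ with column sums $s_j^*$ in which hyperedges of $E_{\alpha_r}$ have all of their mass on $V_{\alpha_r}$. We fix such a matrix. In $A^*$ a hyperedge has mass only on those of its vertices where $s^*$ is smallest.

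\begin{definition}
The equalization $R_iA$ is obtained from $A$ by replacing the entries $a_{ij}$, $v_j\in e_i$, with $(\tilde s-s_j+a_{ij})_+$. Here $x_+=\max(x,0)$, and $\tilde s$ is chosen so that the result is a support matrix.
\end{definition}

Equivalently, row $i$ is replaced with the unique row after which $e_i$ has mass only on those of its vertices where the new column sum is smallest.

We give each hyperedge an independent Poisson clock of rate $1$ and apply $R_i$ whenever the clock of $e_i$ ticks. The successive rows are then independent and uniformly distributed. A sweep is a unit of time, and $s_j(t)$ is the column sum at time $t$.

The next lemma locates $s^*$ from a nearly optimal matrix. For $\eta=0$ it is the known uniqueness of balanced loads \cite{H}, \cite[Lemma 17]{CHR}.

\begin{lemma}
\label{locate}
Assign a number $\ell_j$ to each vertex. Suppose that in a support matrix $A$ each hyperedge has mass only on those of its vertices where $\ell$ is smallest, and that $|s_j(A)-\ell_j|\leq\eta$ for all $j$. Then $|s_j^*-\ell_j|\leq\eta$ for all $j$.
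\end{lemma}

\begin{proof}
Suppose $s_l^*<\ell_l-\eta$, and let $S=\{v_j \mid \ell_j\geq\ell_l,\ s_j^*\leq s_l^*\}$. On $S$ we have $s_j(A)>s_j^*$, so $A$ puts more mass on $S$ than $A^*$ does. However, if $e_i$ has mass on $S$ in $A$, then $\ell\geq\ell_l$ on all of $e_i$, and the minimum of $s^*$ on $e_i$ is at most $s_l^*$. Hence in $A^*$ the entire mass of $e_i$ is on $S$, a contradiction. If $s_l^*>\ell_l+\eta$, use $S=\{v_j\mid \ell_j\leq\ell_l,\ s_j^*\geq s_l^*\}$ and exchange the roles of the two matrices.
\end{proof}

The Main Theorem will be derived from

\begin{proposition}
\label{burst}
Let $d$ be a sufficiently large integer, $T=\lfloor 1.04^d\rfloor$, $\tau=1/(d+2)$, and $0\leq t_0\leq T$. There is a graph with loops and multiple edges, with edge weights $1$, vertex weights in $5^{-d}\Z$ and $\wt(V)+|E|\leq d^{O(d)}$, together with an initial support matrix and a vertex $y$, such that with probability at least $1-T^{-2}$ both of the following hold:

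\noindent
(a) $|s_j(t)/s_j^*-1|\leq 1/T$ for all $j$ and all $t\in[0,t_0]$;

\noindent
(b) $s_y(t)\geq 4s_y^*$ for all $t\in(t_0+1-\tau,\,t_0+1]$.
\end{proposition}

\begin{proof}[Derivation of Theorem \ref{main}]
For part (a) take $t_0=T$. For part (b) take the disjoint union of the graphs for $t_0=0,\tau,2\tau,\ldots,T-1$. Their time intervals cover $[1,T]$, and the probability that one of them fails is at most $(d+2)/T=o(1)$.

It remains to remove the weights. Multiplying the vertex weights by $5^d$ and dividing the matrix by $5^d$ does not affect the ratios $s_j(t)/s_j^*$. Now the weights are integers. Replace $v_j$ with $w_j$ vertices of weight $1$ lying in the same hyperedges, and repeat column $j$ accordingly. This operation commutes with every $R_i$. It also preserves the limits $s_j^*$, by Lemma \ref{locate} applied to the image of $A^*$ with $\eta=0$.

The resulting unweighted hypergraph has at most $d^{Cd}$ vertices and hyperedges, for an absolute constant $C$. The largest $d$ with $d^{Cd}\leq n$ is of order $\log n/\log\log n$, which gives the bound on $T$.
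\end{proof}

\section{Proof of the Main Theorem}
\label{mproof}

In this section we prove Proposition \ref{burst}. All estimates are for large $d$, and no attempt is made to optimize the constants. Set
$$\gamma=\frac1{20T},\qquad \sigma=\frac{\gamma}{2T^3},\qquad \omega_r=\Big(\frac65\Big)^{d-r},\qquad M_r=(100\,d^{203})^{d-r+1},$$
and consider the time windows
$$I_r=(t_0+r\tau,\ t_0+(r+1)\tau],\qquad r=1,\ldots,d+1.$$

\subsection*{The construction}
We define recursively a \emph{relay of order $r$ and level $\ell$}. It is a graph in which every vertex is assigned a level, and it has a distinguished \emph{output} vertex $y$ of level $\ell$. Levels are fixed numbers, which approximate the initial column sums. Loops will be added at the end.

A relay of order $0$ is called a \emph{timer}. It has an output $y$ and a \emph{source} $x$, both of weight $T^5M_0$, and $T^2M_0$ \emph{carriers} of weight $1$. All of these vertices have level $\ell$. Each carrier $z$ is joined by one edge to $x$ and by one edge to $y$. Initially both edges have mass $\beta$ on $z$, where $\beta\in[\frac14,\frac34]$ is chosen so that $\ell+\gamma/2-2\beta$ is an integer.

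For $1\leq r\leq d$ put $\ell'=\lfloor\ell\omega_r\rfloor/\omega_r$. A relay of order $r$ and level $\ell$ consists of:

(1) an output $y$ of weight $M_r\omega_r$;

(2) two disjoint relays of order $r-1$ and levels $\ell'$ and $\ell'+40/\omega_r$, whose outputs we call $x$ and $x'$;

(3) $d^{203}M_r=M_{r-1}/100$ \emph{pumps}.

\noindent
A pump has two vertices of its own, $q$ and $q'$, of weight $\omega_r$ and of levels $\ell'$ and $\ell'+40/\omega_r$. It has $181$ edges, with the following multiplicities:
$$\begin{array}{ccccc}
x' & \xrightarrow{\ \ 60\ \ } & q' & & \\[3pt]
 & & \phantom{\scriptstyle 20}\big\uparrow{\scriptstyle 20} & & \\[3pt]
x & \xrightarrow{\ \ 100\ \ } & q & \xrightarrow{\ \ 1\ \ } & y.
\end{array}$$
Initially each edge has its entire mass at the tail of the arrow. The level of a tail never exceeds the level of the head. We call the edge $qy$ the \emph{outlet} of the pump. Note that each of $x,x'$ lies on at most $M_{r-1}$ edges of these pumps.

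Our graph is the relay of order $d$ and level $30$. Since $\sum_{r=1}^d1/\omega_r<6$, all of its levels are in $[24,270]$.

We now add loops to adjust the initial column sums. A vertex outside the timers gets column sum exactly equal to its level. In a timer of level $\ell$ the carriers get exactly $\ell+\gamma/2$, while the source and the output get
$$\ell+\gamma\qquad\text{and}\qquad \ell-\sigma(t_0+\tau/2)$$
respectively, each up to an error of at most $T^{-5}$.

Let us check that this can be done with loops of weight $1$. Without loops no column sum exceeds $21$, so mass only has to be added. For a vertex outside the timers, the product of weight and level is an integer. This is clear for pump vertices and for the output of order $d$. An output of order $r-1\geq1$ has weight $\frac65M_{r-1}\omega_r\in\omega_r\Z$ and level in $\omega_r^{-1}\Z$. The carriers are handled by the choice of $\beta$. At the source and the output of a timer one loop contributes less than $T^{-5}$.

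We have $\wt(V)\leq d^{O(d)}$ and $|E|=\sum_jw_js_j\leq271\,\wt(V)$. Lemma \ref{locate}, applied to the initial matrix and the levels $\ell_j$, gives
\begin{equation}
\label{limits}
|s_j^*-\ell_j|\leq2\gamma\quad\text{for all } j.
\end{equation}

\begin{definition}
A relay of order $r$ and level $\ell$ fires if its output satisfies $s_y(t)\geq\ell+80/\omega_{r+1}$ for all $t\in I_{r+1}$.
\end{definition}

\subsection*{Timers}
The output of a timer rises at an almost constant speed $\sigma$ and passes its level just after time $t_0$.

\begin{lemma}
\label{timer}
Consider a timer of level $\ell$ in our graph. Outside an event of probability $O(d^2/M_0)$, its column sums stay within $2\gamma$ of $\ell$, its output satisfies $s_y(t)<\ell$ for $t\leq t_0$, and it fires.
\end{lemma}

\begin{proof}
Put $\xi=2T^{-3}$. The source and the output each lie on at most $(T^2+1)M_0$ edges other than loops, so their column sums never move by more than $T^{-3}+T^{-5}$ from the initial values. Also $\sigma(t_0+\tau/2)\leq T^{-3}/20$. Hence at all times
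$$|s_x-\ell-\gamma|\leq\xi,\qquad |s_y-\ell|\leq\xi.$$
Equalizing an edge leaves the column sums of its ends between their previous values. Therefore the carriers stay in $[\ell-\xi,\ell+\gamma+\xi]$. This proves the first claim, and shows that a tick of a timer edge moves mass at most $2\gamma$.

With probability $1-T^2M_0e^{-\Omega(T)}=1-o(1/M_0)$, none of the edges joining carriers to $x$ or $y$ ticks more than $2T$ times in $[0,T+1]$. Assume this. Then each of these edges moves mass at most $4\gamma T<\frac14$ in total, so it keeps positive mass on both ends. Thus each of its ticks makes the column sums of the two ends equal.

For a carrier $z$ let $\zeta_z(t)=\gamma/2$ until one of the edges $zx$, $zy$ ticks. After that let $\zeta_z(t)=\gamma$ or $0$, according as $zx$ or $zy$ ticked last. Then $|s_z(t)-\ell-\zeta_z(t)|\leq\xi$ for $t\leq T+1$. So a tick of $zy$ at time $t$ brings to $y$ a mass within $2\xi$ of $\zeta_z(t-)$. Let $D_z(t)$ be the sum of these values $\zeta_z(\cdot\,-)$ over the ticks of $zy$ up to time $t$, and let $D(t)$ be the average of $D_z(t)$ over the carriers. For $t\leq T+1$ we get
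\begin{equation}
\label{ramp}
\big|s_y(t)-\ell+\sigma(t_0+\tau/2)-T^{-3}D(t)\big|\leq T^{-5}+4T^{-2}\xi+T^{-5}=10\,T^{-5}.
\end{equation}
The three terms account for the initial rounding, the carriers, and the pumps attached to $y$.

The processes $D_z$ are defined by the clocks alone. Without any conditioning, they are independent and non-decreasing. By symmetry $\Ex\zeta_z(t)=\gamma/2$, so $\Ex D_z(t)=\gamma t/2$. Also $\Ex D_z(t)^2\leq\gamma^2(t^2+t)\leq1$ for $t\leq T+1$. By Chebyshev's inequality, outside an event of probability $O(d^2/M_0)$,
$$|T^{-3}D(t)-\sigma t|\leq\sigma\tau/8\qquad\text{for } t=t_0 \text{ and } t=t_0+\tau.$$
Since $\sigma\tau=\tau/(40T^4)$, the error in (\ref{ramp}) is also at most $\sigma\tau/8$. Using the monotonicity of $D$ we conclude that $s_y(t)\leq\ell-\sigma\tau/4$ for $t\leq t_0$, and $s_y(t)\geq\ell+\sigma\tau/4$ for $t\in I_1$. Finally $\sigma\tau/4\geq80/\omega_1$, because $1.04^4<6/5$.
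\end{proof}

Let $\mathcal Q$ be the event that the conclusions of Lemma \ref{timer} hold for all $2^d$ timers. On $\mathcal Q$ \emph{no edge of a pump moves any mass up to time $t_0$}. Indeed, as long as none has done so, each of these edges has its entire mass on an end with the smallest column sum, and equalization leaves it unchanged.

\subsection*{Pumps}
Most pumps achieve nothing. A few of them happen to tick in the right order, and these are enough to lift the output.

\begin{lemma}
\label{pump}
Consider a relay of order $r\geq1$ in our graph. The probability that $\mathcal Q$ holds and both of its relays of order $r-1$ fire, while it does not fire itself, is at most $2e^{-M_r/2}$.
\end{lemma}

\begin{proof}
Define the \emph{height} of a vertex $v$ as $\omega_r(s_v-\ell')$. Call a pump \emph{lucky} if during $(t_0,t_0+(r+1)\tau]$ its edges tick exactly $201$ times, all within $I_r$, in the order listed below. Within each line we fix an arbitrary order.
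$$\begin{array}{l|cc}
\text{ticks} & \text{height of } q & \text{height of } q'\\ \hline
\text{(before the first tick)} & 0 & 40\\
80 \text{ of the edges } xq & 80 & 40\\
\text{the } 20 \text{ edges } qq' & 60 & 60\\
\text{the other } 20 \text{ edges } xq & 80 & 60\\
\text{the } 60 \text{ edges } x'q' & 80 & 120\\
\text{the } 20 \text{ edges } qq' \text{ again} & 100 & 100\\
\text{the outlet } qy & \geq 99 & 100
\end{array}$$
The pumps are lucky independently, each with probability
$$e^{-181(r+1)\tau}\,\tau^{201}/201!\geq d^{-202}.$$
The expected number of lucky pumps is thus at least $dM_r$. By the Chernoff bound there are at least $98M_r$ of them, outside an event of probability $e^{-M_r/2}$.

Suppose that $\mathcal Q$ holds and both smaller relays fire. We claim that in a lucky pump the heights after each line are as shown in the table. The pump enters $I_r$ in its initial state, and a unit of mass changes the height of $q$ or $q'$ by $1$. Throughout $I_r$ the heights of $x$ and $x'$ are at least $80$ and $120$. If a listed tick of an edge $xq$ left some mass on $x$, then after it $q$ would be at least as high as $x$, although $q$ would have height less than $80$. So the whole unit moves to $q$. The same argument applies to the edges $x'q'$. A listed tick of an edge $qq'$ also moves the whole unit, since after this move the receiving end is not higher than the other end. The outlet removes at most one unit from $q$. This proves the claim.

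Let $X(t)$ be the total mass that the outlets of this relay have on $y$. Apart from the outlets and loops, $y$ lies on at most $M_r$ edges, and initially they have all of their mass on $y$. Hence
\begin{equation}
\label{output}
\ell+\frac{X(t)-M_r}{M_r\omega_r}\leq s_y(t)\leq\ell+\frac{X(t)}{M_r\omega_r}.
\end{equation}
When the outlet of a lucky pump ticks, there are two possibilities. If some of its mass stays on $q$, then $s_y\geq s_q\geq\ell'+99/\omega_r\geq\ell+98/\omega_r$, and $X\geq98M_r$ by (\ref{output}). Otherwise a whole unit moves to $y$ and stays there until the end of $I_r$. Thus if there are $98M_r$ lucky pumps, then $X\geq98M_r$ at some moment of $I_r$.

It remains to see that this mass does not leave too soon. The following estimate is made without conditioning on any of the above events. Consider the stopping time
$$t_1=\inf\{t\geq t_0+r\tau \mid X(t)\geq98M_r\}.$$
If $t_1<\infty$, put $X_1=X(t_1)$, and let $Y$ be the part of this mass belonging to outlets that tick during $(t_1,t_1+2\tau]$. Given the history up to $t_1$, the variable $Y$ is a sum of independent variables with values in $[0,1]$, and its mean is at most $2\tau X_1$. So the conditional mean of $e^Y$ is at most $e^{4\tau X_1}$, and
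$$\Pr\,(t_1<\infty,\ Y>X_1/98)\leq e^{-98M_r(1/98-4\tau)}\leq e^{-M_r/2}.$$

Outside our two exceptional events, $[t_1,t_1+2\tau]$ contains $I_{r+1}$, and $X\geq97M_r$ on this interval. By (\ref{output}), there $s_y\geq\ell+96/\omega_r=\ell+80/\omega_{r+1}$. Hence the relay fires.
\end{proof}

We can now finish the proof of Proposition \ref{burst}. The graph contains $2^d$ timers and fewer than $2^d$ other relays. By Lemmas \ref{timer} and \ref{pump} and induction on the order, $\mathcal Q$ holds and all relays fire, outside an event of probability at most
$$2^d\big(O(d^2/M_0)+2e^{-M_d/2}\big)\leq T^{-2}.$$
On $\mathcal Q$ every column sum stays within $2\gamma$ of its level up to time $t_0$. By (\ref{limits}) it stays within $4\gamma$ of $s_j^*\geq23$, which gives (a). The output $y$ of the whole graph has $s_y^*\leq30+2\gamma$, while $s_y\geq30+96$ on $I_{d+1}=(t_0+1-\tau,t_0+1]$. This gives (b). Proposition \ref{burst}, and with it the Main Theorem, is proved.

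\section{Gaps in the spectrum}
\label{gaps}

The amplifier uses a ladder of closely spaced densities. We now show that this is unavoidable, since a column sum is very unlikely to cross a gap between densities late in the process. Put
$$\kappa=\wt(V)/\min_jw_j.$$
For unweighted hypergraphs $\kappa=n$, so the following result contains Theorem \ref{introgap}.

\begin{theorem}
\label{gap}
Let $H$ be a weighted hypergraph, $\theta>0$ and $0<\eps\leq\frac12$. Suppose that no $\alpha_r$ lies strictly between $(1-\eps)\theta$ and $(1+\eps)\theta$. For any initial support matrix, with probability at least
$$1-\frac{8\kappa}{\eps}\,e^{-\eps^2t/144},$$
at time $t$ and at all later times each $s_j-\theta$ has the same sign as $s_j^*-\theta$.
\end{theorem}

Rescaling the weights of hyperedges, we assume that $\theta=1$. Put $\delta=\eps/2$. Let $(V^+,E^+)$ be the union of the factors of density at least $1+2\delta$, and $(V^-,E^-)$ the union of those of density at most $1-2\delta$. One of the two may be empty. Let $g(s)$ be the point of $[1-\delta,1+\delta]$ nearest to $s$, let $\phi$ be a primitive of $g$, and write $g_j=g(s_j)$. Our potential is
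$$\Psi(A)=\sum_jw_j\big(\phi(s_j)-\phi(s_j^*)\big).$$
Let $\Pi$ be the mass that $E^-$ has on $V^+$. The sums of $w_j(s_j-s_j^*)$ over $V^+$ and over $V^-$ are $\Pi$ and $-\Pi$, so
\begin{equation}
\label{split}
\Psi=\sum_jw_j\Delta_j+2\delta\Pi,\qquad \Delta_j=\int_{s_j^*}^{s_j}\big(g(s)-g(s_j^*)\big)\,ds\geq0.
\end{equation}

We compare $A$ with $A^*$ by means of a flow. Put $\bar s_l=\min(s_l^*,1+2\delta)$ and
$$F^i_{jl}=\frac{w_ja_{ij}\,w_la^*_{il}}{u_i}\cdot\frac{\bar s_l}{s_l^*},\qquad F_{jl}=\sum_iF^i_{jl},\qquad \CE=\sum_{j,l}F_{jl}\,(g_j-g_l)_+^2.$$
The row conditions for $A$ and $A^*$ give
\begin{equation}
\label{marg}
\sum_jF_{jl}=w_l\bar s_l,\qquad \sum_lF_{jl}\leq w_js_j.
\end{equation}
Only hyperedges of $E^-$ meet $V^-$, and in $A^*$ they have all of their mass there. Hence also
\begin{equation}
\label{margminus}
\sum_{l\in V^-}F_{jl}=w_js_j\ \ \text{for } j\in V^-,\qquad \sum_{j\in V^+,\,l\in V^-}F_{jl}=\Pi.
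\end{equation}

\begin{lemma}
\label{descent}
We have $\Psi(R_iA)\leq\Psi(A)$ for each $i$, and
$$\sum_i\big(\Psi(A)-\Psi(R_iA)\big)\geq\CE/6.$$
\end{lemma}

\begin{proof}
Let $A'=R_iA$, and let $A''$ be any support matrix which agrees with $A$ outside row $i$. By convexity,
$$\Psi(A'')-\Psi(A')\geq\sum_jg(s_j(A'))\,w_j(a''_{ij}-a'_{ij})\geq0,$$
because in $A'$ the mass of $e_i$ sits where $g(s_j(A'))$ is smallest. This proves the first claim. It also shows that the gain from $R_i$ is at least the gain from any other change of row $i$.

Put $\eta_{jl}=(g_j-g_l)_+/3\leq1$. We change row $i$ by moving mass $F^i_{jl}\eta_{jl}$ from $v_j$ to $v_l$, for all $j,l$. The entry $a_{ij}$ becomes $a_{ij}+b_{ij}-c_{ij}$, where
$$b_{il}=\frac1{w_l}\sum_jF^i_{jl}\eta_{jl},\qquad c_{ij}=\frac1{w_j}\sum_lF^i_{jl}\eta_{jl}\leq a_{ij}.$$
So the new row is admissible.

The function $g$ is non-decreasing, $1$-Lipschitz, and constant beyond $3/2$. For $0\leq x\leq s$ we have $s-x\geq(1-x/s)\min(s,3/2)$, and therefore $g(s-x)\geq g(s)-3x/(2s)$. Using convexity once more, for $b\geq0$ and $0\leq c\leq s$ we get
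\begin{align*}
\phi(s+b-c)-\phi(s)&\leq\big(\phi(s+b)-\phi(s)\big)+\big(\phi(s-c)-\phi(s)\big)\\
&\leq g(s)(b-c)+\frac{b^2}2+\frac{3c^2}{4s},
\end{align*}
where the last term is omitted if $s=0$. By the Cauchy--Schwarz inequality and (\ref{marg}),
$$\sum_ib_{il}^2\leq\Big(\sum_ib_{il}\Big)^2\leq\frac3{2w_l}\sum_jF_{jl}\eta_{jl}^2,\qquad \sum_ic_{ij}^2\leq\frac{s_j}{w_j}\sum_lF_{jl}\eta_{jl}^2.$$
Thus the changes of $\Psi$ caused by these $m$ separate modifications of $A$ add up to at most
$$-\sum_{j,l}F_{jl}\eta_{jl}(g_j-g_l)+\frac32\sum_{j,l}F_{jl}\eta_{jl}^2=-\frac\CE6.$$
\end{proof}

The next step adapts the usual proof of Cheeger's inequality, in the spirit of Mihail's argument for non-reversible chains \cite{M}. The gap in the spectrum plays the role of conductance.

\begin{lemma}
\label{cheeger}
$\CE\geq\delta^2\Psi/6$.
\end{lemma}

\begin{proof}
Put $y_j=|g_j-g(s_j^*)|\in[0,2\delta]$. Call a pair $(j,l)$ \emph{inner} if both vertices are in $V^+$ or both are in $V^-$, and \emph{crossing} if $j\in V^+$, $l\in V^-$. Let $\CE_{\rm in}$ and $\CE_{\rm cr}$ be the corresponding parts of $\CE$, and set
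$$X=\sum_jw_j|s_j-\bar s_j|\,y_j^2,\qquad Z=\sum_{\rm crossing}F_{jl}(y_j^2+y_l^2).$$
Suppose $y_j>0$. Then $s_j-\bar s_j>\delta$ if $j\in V^-$, and $\bar s_j-s_j>\delta$ if $j\in V^+$. In the first case $s_j+\bar s_j\leq|s_j-\bar s_j|+2$, and in the second $s_j+\bar s_j\leq3$. In both cases $s_j+\bar s_j\leq\frac3\delta|s_j-\bar s_j|$, and so by (\ref{marg})
\begin{equation}
\label{vol}
\sum_{j,l}F_{jl}(y_j^2+y_l^2)\leq\frac3\delta X.
\end{equation}

From (\ref{marg}) and (\ref{margminus}) we obtain
\begin{align*}
\sum_{j,l\in V^-}F_{jl}(y_j^2-y_l^2)&=\sum_{j\in V^-}w_j(s_j-\bar s_j)y_j^2+\sum_{\rm crossing}F_{jl}\,y_l^2,\\
\sum_{j,l\in V^+}F_{jl}(y_l^2-y_j^2)&\geq\sum_{j\in V^+}w_j(\bar s_j-s_j)y_j^2+\sum_{\rm crossing}F_{jl}\,y_j^2.
\end{align*}
The right hand sides add up to $X+Z$. Each difference of squares on the left equals $(g_j-g_l)(y_j+y_l)$, which is at most
$$\frac3\delta(g_j-g_l)_+^2+\frac\delta6(y_j^2+y_l^2).$$
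Together with (\ref{vol}) this gives $X+Z\leq\frac3\delta\CE_{\rm in}+X/2$, that is, $\CE_{\rm in}\geq\frac\delta6(X+2Z)$.

For a crossing pair $g_j-g_l=2\delta-y_j-y_l$, so $(g_j-g_l)_+^2+(y_j+y_l)^2\geq2\delta^2$. Hence $\CE_{\rm cr}+2Z\geq2\delta^2\Pi$, and altogether
$$\CE\geq\frac\delta6\,(X+2\delta^2\Pi).$$

In view of (\ref{split}), it remains to check that $|s_j-\bar s_j|\,y_j^2\geq\delta\Delta_j$. If $y_j<2\delta$, then $\Delta_j=y_j^2/2$, and either $y_j=0$ or $|s_j-\bar s_j|>\delta$. If $y_j=2\delta$, then $\Delta_j\leq2\delta|s_j-\bar s_j|$, because the integrand in (\ref{split}) vanishes between $s_j^*$ and $\bar s_j$. The inequality holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
By the two lemmas $\frac d{dt}\Ex\Psi\leq-\frac{\delta^2}{36}\Ex\Psi$. Subtracting $(1+\delta)s$ from $\phi$ does not change $\Psi$, and leaves a function whose oscillation on $[0,\infty)$ is $2\delta$. So initially $\Psi\leq2\delta\,\wt(V)$. By Markov's inequality,
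$$\Pr\Big(\Psi\geq\frac{\delta^2}2\min_jw_j\ \text{ at time } t\Big)\leq\frac{4\kappa}\delta\,e^{-\delta^2t/36}.$$
If $s_j-1$ does not have the sign of $s_j^*-1$, then $\Delta_j\geq\delta^2/2$. Since $\Psi$ never increases, the theorem follows from (\ref{split}).
\end{proof}

\begin{remark}
Once the column sums are separated, equalizing a row of $E^-$ removes all of its mass from $V^+$, since the hyperedge contains a lower vertex in $V^-$. So after $\log(m/p)$ further sweeps, with probability at least $1-p$, the matrix is exactly block diagonal with blocks $(V^+,E^+)$ and $(V^-,E^-)$. This quantifies the early emergence of the block structure noted in \cite{B}.
\end{remark}

\begin{corollary}
\label{all}
Let $0<\eps,p\leq\frac12$. For any weighted hypergraph and any initial support matrix, each of the following holds with probability at least $1-p$.

\noindent
(a) From time $144\,\eps^{-2}\log(16\kappa/(\eps p))$ on, all column sums lie between $\alpha_k/(1+\eps)$ and $\alpha_1/(1-\eps)$.

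\noindent
(b) From time $O(k^2\eps^{-2}\log(\kappa/(\eps p)))$ on, $|s_j/s_j^*-1|<\eps$ for all $j$.
\end{corollary}

\begin{proof}
For (a) apply Theorem \ref{gap} with $\theta$ equal to each of the two bounds. For (b) note that each of the intervals $((1-\eps)\alpha_r,\alpha_r)$ and $(\alpha_r,(1+\eps)\alpha_r)$ contains an open interval of length $\eps\alpha_r/k$ free of densities. Apply Theorem \ref{gap} at the midpoints of these $2k$ intervals, with $\eps/(3k)$ in place of $\eps$, and use $k\leq\kappa$.
\end{proof}

\section{Sharpness of the rate}
\label{sharp}

Both factors in $\eps^{-2}\log\kappa$ are needed, even for the largest column sum on a weighted path.

\begin{proposition}
Let $0<\eps\leq\frac12$ and let $L\geq2\eps^{-1}\log(16/\eps)$ be an integer. There is a weighted graph with loops, with $\eps L\leq\log\kappa\leq\frac32\eps L$, and an initial support matrix such that at time $\frac16\eps^{-2}\log\kappa$ we have $s_{\max}\geq(1+\eps/16)\alpha_1$ with probability at least $\frac12$.
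\end{proposition}

\begin{proof}
Take vertices $v_0,\ldots,v_L$ of weights $w_j=e^{\eps j}$, edges $e_j=\{v_{j-1},v_j\}$ of weights $w_{j-1}+w_j$, and loops of weights $w_0$ and $w_L$ at the two ends. The incidence matrix is a support matrix with all column sums $2$, so $\alpha_1=2$. We have $\sum_{l\leq j}w_l\leq2w_j/\eps$, which gives the bounds on $\kappa$.

Consider sequences $2+\eps/4\geq s_0\geq\ldots\geq s_L$ with weighted mean $2$. For such a sequence $f_j=\sum_{l<j}w_l(s_l-2)$ lies in $[0,w_{j-1}/2]$. So it is the sequence of column sums of the support matrix whose row $e_j$ has entries $1+f_j/w_{j-1}$ and $1-f_j/w_j$. Replacing $s_{j-1}$ and $s_j$ with their weighted mean gives another such sequence and changes only $f_j$. Hence this is what equalization of $e_j$ does.

Start with $s_j=2+\eps/4$ for $j<L$, and put $h_j(t)=\Ex(2+\eps/4-s_j(t))$. Then $h_j(0)=0$ for $j<L$, and $h_L(0)\leq\frac12$. With $\mu=e^\eps/(1+e^\eps)$ we have $\frac d{dt}h=Gh$, where
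$$(Gh)_j=\mu(h_{j+1}-h_j)+(1-\mu)(h_{j-1}-h_j),$$
and the term with a missing neighbour is omitted at each end.

Let $\psi_j=\cosh(\eps j)$. For $0<j<L$ we find $(G\psi)_j=(\cosh\eps-1)e^{\eps j}\leq2\eps^2\psi_j$, and the bound $(G\psi)_j\leq2\eps^2\psi_j$ also holds at both ends. Since $e^{tG}$ has non-negative entries,
$$h_0(t)\leq e^{2\eps^2t}/(2\psi_L)\leq e^{2\eps^2t-\eps L}.$$
At $t=\frac16\eps^{-2}\log\kappa\leq L/(4\eps)$ this is at most $\eps/16$. By Markov's inequality $s_0\geq2+\eps/8$ with probability at least $\frac12$.
\end{proof}

\section{A fixed order of rows}
\label{order}

In \cite{B} every row is equalized once per iteration. For quadratic minimization, cyclic coordinate descent is known to be much slower than its random version in the worst case \cite{SY}. The same happens here, so Theorem \ref{introgap} has no analogue for an arbitrary fixed order.

\begin{proposition}
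Let the edges $x_iy_j$ of the complete bipartite graph $K_{N,N}$, $N\geq10$, be equalized repeatedly in the lexicographic order of $(i,j)$. There is an initial support matrix for which $s_{\max}\geq\frac98\alpha_1$ after $t$ passes, for all $0\leq t\leq N/10-1$.
\end{proposition}

\begin{proof}
Here $\alpha_1=N/2$. Put $\lambda=-\cos^N(\pi/N)$ and
$$h(i,j)=\frac N8\cos^{i+j}\Big(\frac\pi N\Big)\cos\Big(\frac{\pi(i-j)}N\Big).$$
Then $h(i,j)$ is the mean of $h(i-1,j)$ and $h(i,j-1)$. Also $h(i,N)=\lambda h(i,0)$ and $h(N,j)=\lambda h(0,j)$. The numbers
$$f_{ij}=h(i,j)-h(i,j-1)=h(i-1,j)-h(i,j)$$
satisfy $|f_{ij}|\leq\frac N8\sin\frac\pi N<\frac12$. So there is a support matrix $A_t$ in which the edge $x_iy_j$ has mass $\frac12+\lambda^tf_{ij}/(\lambda-1)$ on $x_i$. By telescoping, its column sums at $x_i$ and $y_j$ are $N/2+\lambda^th(i,0)$ and $N/2+\lambda^th(0,j)$.

Run one pass from $A_t$. By induction, just before the edge $x_iy_j$ is processed, its ends have column sums $N/2+\lambda^th(i,j-1)$ and $N/2+\lambda^th(i-1,j)$. Moving mass $\lambda^tf_{ij}$ to $x_i$ makes both equal to $N/2+\lambda^th(i,j)$, and turns this row of $A_t$ into the same row of $A_{t+1}$. Hence the pass takes $A_t$ to $A_{t+1}$. Looking at $x_1$ for even $t$ and at $x_N$ for odd $t$, we get
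$$s_{\max}(A_t)\geq\frac N2+\frac N8|\lambda|^{t+1}\geq\frac N2+\frac N8\Big(1-\frac5N\Big)^{t+1}\geq\frac{9N}{16}.$$
\end{proof}

To summarize, with rows taken at random, row equalization finds the extreme densities of any hypergraph, and splits it at every wide gap between densities, in logarithmically many sweeps. Where the densities are closely spaced, individual column sums can be far from their limits almost polynomially late, even after a long period in which all of them were nearly exact.

\end{document}
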